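\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{defi}{Definition}
\newtheorem{lem}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The $k^{-3}$ Law of Nonnegative Matrix Factorization\\ and How Rotations Break It}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Alternating methods for symmetric nonnegative matrix factorization (NMF) are known to converge, but their proven rates involve an unknown exponent and unknown constants. We determine the rate, from above and from below, on the standard benchmark: $n\times n$ matrices with dense i.i.d.\ nonnegative factors of fixed rank $r$. Near a solution, and outside a thin tube of starting points, the error after $k$ iterations follows a $k^{-3}$ law until $k$ is of order $n$, and then decays at the linear rate $1-\Theta(1/n)$. The law holds for every method with the usual sufficient decrease and relative error properties. These include projected gradient descent, SymANLS and SymHALS, as well as ANLS and HALS for nonsymmetric NMF. In this regime, therefore, dropping symmetry gains only a constant factor. We then give an algorithm that breaks the law by rotating the factors. It needs no warm start, sparsity or separability. Whenever $n\ge\mathrm{poly}(r)$, it returns an exact nonnegative factorization, symmetric or not, in $n\,\mathrm{poly}(r)\log n$ operations.
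\end{abstract}

\section{Introduction}

For a matrix $Y\in\R^{n\times n}$ and a rank $r$, nonnegative matrix factorization (NMF) is the problem
\begin{equation}\label{eq:N}
\min_{U,V\in\R^{n\times r}}\ \tfrac12\|Y-UV^\T\|^2\quad\text{subject to } U\ge0,\ V\ge0,
\end{equation}
where $\|\cdot\|$ is the Frobenius norm. Its standard solvers are alternating nonnegative least squares (ANLS) \cite{kim} and hierarchical alternating least squares (HALS) \cite{cichocki,gillis}. For a symmetric matrix $X$, symmetric NMF is the problem
\begin{equation}\label{eq:S}
\min_{U\in\R^{n\times r}}\ \tfrac12\|X-UU^\T\|^2\quad\text{subject to } U\ge0.
\end{equation}

Zhu, Li, Liu and Li \cite{zhu} begin their study of \eqref{eq:S} with an experiment. Without the constraint, gradient descent converges quickly. With it, projected gradient descent (PGD) is very slow. Their remedy, which also appears in \cite{kuang}, is to drop the symmetry and solve
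\begin{equation}\label{eq:R}
\min_{U,V\in\R^{n\times r}}\ \tfrac12\|X-UV^\T\|^2+\tfrac\lambda2\|U-V\|^2\quad\text{subject to } U\ge0,\ V\ge0
\end{equation}
by exact minimization over one factor at a time (SymANLS) or one column at a time (SymHALS). For large $\lambda$ they prove convergence to a critical point of \eqref{eq:S} at a rate that is at least sublinear. On random data with $n=50$ they observe a linear rate.

This leaves three questions about speed. Why does nonnegativity slow gradient descent down? Does alternating minimization remove the slowdown? If not, what does? We answer them for the data used in \cite{zhu}, where $X=U^\star U^{\star\T}$ and $U^\star$ has i.i.d.\ half-normal entries, and for a large class of other laws.

The mechanism is as follows. The loss in \eqref{eq:S} is invariant under $U\mapsto UQ$ for orthogonal $Q$, so only the constraints determine the rotation. Rotating $U^\star$ through an angle $\theta$ makes a fraction of order $\theta$ of its entries negative, each by about $\theta$. Clipping them costs about $\theta^3$. Descent on this cubic potential gives $\theta\approx1/k$ and an error of order $k^{-3}$. The picture changes only at $\theta\approx1/n$, where a bounded number of constraints remain in play.

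\paragraph{Main Contributions} We make this mechanism rigorous for all three problems, and then show how to avoid it.
\begin{itemize}
\item We determine the local convergence rate of all descent methods (Theorem~\ref{thm:rate}). Let the rank be fixed and the factors be half-normal, uniform or exponential. Suppose a run starts near the planted solution, at distance $d\ge1/n$ from the solution set, with error at most $cd^2$. After a transient of $O(\log(1/d))$ iterations, its error is of order
\[
(1/d+k)^{-3}\quad\text{for } k\le n,\qquad\qquad n^{-3}e^{-\Theta(k/n)}\quad\text{for } k\ge n .
\]
The upper and lower bounds both hold along each such run. They follow from the two inequalities that \cite{zhu} uses to prove convergence. No choice of $\lambda$ removes the slowdown (Proposition~\ref{prop:lambda}).
\item We give an algorithm with a global guarantee (Theorem~\ref{thm:fast}). It keeps an exact factorization and repeatedly transforms it so as to correct its most negative entry. For $n\ge\mathrm{poly}(r)$ it stops at a global minimizer of \eqref{eq:S} or \eqref{eq:N} after $\mathrm{poly}(r)\log n$ iterations, and it reads only $O(nr)$ entries of the data.
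\end{itemize}

\paragraph{Related Work} The rates for symmetric NMF in \cite{zhu}, in its journal version \cite{li} and in the recent paper \cite{yang} come from the Kurdyka--\L ojasiewicz (KL) framework \cite{attouch1,attouch2}, and they leave the KL exponent undetermined. Exponents for unconstrained matrix factorization are computed in \cite{josz}. An exponent describes only the limit $k\to\infty$ for fixed data. It does not detect the power law above or the dependence on $n$. Long plateaus of NMF solvers on dense random data are documented experimentally in \cite{lu}. We know of no earlier matching upper and lower bounds for these solvers on this benchmark. Our upper bound uses the usual KL argument once the right inequality is in hand. Our lower bound adapts the energy method for slow motion of gradient flows \cite{bronsard,otto}.

Exact NMF is NP-hard \cite{vavasis} and can be solved in time $n^{O(r^2)}$ \cite{moitra}. Polynomial algorithms are known for separable factors \cite{arora} and for sparse Boolean factors \cite{chen}. Modified alternating updates recover the features approximately from a warm start \cite{llr}. Our factors have no zero entries, and we ask for an exact factorization. The idea of transforming an unconstrained factorization into a nonnegative one appears in \cite{plumbley,vavasis,huang,lu}, without a polynomial bound on the running time. Our algorithm combines two classical tools: the cumulant method of independent component analysis \cite{cardoso} and the relaxation method for linear inequalities \cite{motzkin}. Its local analysis is in the spirit of subgradient methods for sharp problems \cite{davis}. The new ingredient is that the largest constraint violation, with a small margin added, is sharp at every scale.

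\section{The Geometry of NMF on Random Data}\label{sec:geometry}

Let $\mu$ be a law on $(0,\infty)$ with a density and with finite moments of all orders. We assume that for some $\alpha>0$, $c_\mu>0$ and $C_\mu\ge1$,
\begin{equation}\label{eq:mu}
c_\mu t^\alpha\le\mu([0,t])\le C_\mu t^\alpha\qquad(0<t\le1).
\end{equation}
The upper bound then holds for all $t>0$. The half-normal, uniform and exponential laws have $\alpha=1$, and gamma laws give every $\alpha>0$. We write $m$ and $\sigma^2$ for the mean and variance of $\mu$.

Let $r\ge2$, and let $\sqrt n\,U^\star$ and $\sqrt n\,V^\star$ be independent $n\times r$ matrices with i.i.d.\ entries of law $\mu$. The data are $X=U^\star U^{\star\T}$ and $Y=U^\star V^{\star\T}$. The factor $\sqrt n$ only fixes the scale. A penalty $\lambda>0$ here corresponds to $n\lambda$ for unscaled data, which is the order required in \cite{zhu}.

We treat the three problems together, and $f$ denotes the objective of the one under discussion.
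\begin{center}
\begin{tabular}{c|c|c|c|c}
problem & variable $W$ & planted point $W^\star$ & group $\cG$ & Lie algebra $\fg$\\\hline
\eqref{eq:N} & $(U,V)$ & $(U^\star,V^\star)$ & $GL(r)$ & all matrices\\
\eqref{eq:S} & $U$ & $U^\star$ & $O(r)$ & skew matrices\\
\eqref{eq:R} & $(U,V)$ & $(U^\star,U^\star)$ & $O(r)$ & skew matrices
\end{tabular}
\end{center}
For $A\in\cG$ and $\Omega\in\fg$ put $W\cdot A=(UA,VA^{-\T})$ and $W*\Omega=(U\Omega,-V\Omega^\T)$, omitting $V$ for \eqref{eq:S}. Since $f(W\cdot A)=f(W)$,
\begin{equation}\label{eq:inv}
\ip{\nabla f(W)}{W*\Omega}=0\qquad(\Omega\in\fg).
\end{equation}
The planted factors have rank $r$ almost surely, so the set $\cM=\{f=0\}$ is the orbit $W^\star\cdot\cG$. The set of global minimizers is $\cS=\cM\cap\{W\ge0\}$. We write
\[
d(W)=\dist(W,\cS),\qquad s(W)=\min\{\|\nabla f(W)-S\|:\ S\ge0,\ S\odot W=0\}.
\]
For $W\ge0$, the number $s(W)$ is the least norm of a subgradient of the constrained objective. Finally, define
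\[
\tau=n^{-1/\alpha},\qquad h(t)=t^\alpha+1/n,\qquad g(t)=t\sqrt{h(t)} .
\]
We often use that $Lg(t)\le g(Lt)\le L^{1+\alpha/2}g(t)$ for $L\ge1$.

Except in Sections~\ref{sec:rot} and~\ref{sec:prf-fast}, the letters $c,C$ denote positive constants that may depend on $\mu$, $r$, $\lambda$, the failure probability $\delta$ and the parameters of the method, but never on $n$. The symbols $\asymp$, $O$ and $\Theta$ hide such constants. The radius $\rho$ is a small constant that may decrease from one statement to the next. We write $P=P_+-P_-$ for the entrywise positive and negative parts.

\begin{thm}\label{thm:geometry}
Fix $\mu,r,\lambda$ and $\delta\in(0,1)$. There are constants $\rho,K,n_0$ such that for $n\ge n_0$ the following holds with probability at least $1-\delta$, for each of the three problems. Let $W\ge0$ satisfy $\|W-W^\star\|\le\rho$, and define $\phi\ge0$ by $g(\phi)^2=f(W)$. Then
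\begin{enumerate}
\item[(a)] $f(W)\le Cd(W)^2$ and $d(W)\le C\phi$;
\item[(b)] $s(W)^2\ge c\,h(\phi)f(W)$;
\item[(c)] $s(W)^2\ge cf(W)$ whenever $\phi>Kd(W)$.
\end{enumerate}
\end{thm}

The proof uses two lemmas. We index the entries of $W$ by $p$ and put $\xi_p=\sqrt n\,W^\star_p$. If $\xi\in\R^r$ is the row of $\sqrt n\,U^\star$ or $\sqrt n\,V^\star$ that contains entry $p$, we put $w_p=1+\|\xi\|$.

\begin{lem}\label{lem:random}
Fix $b>0$ with $\mu([b,2b])>0$. For $n\ge n_0$ the following hold with probability at least $1-\delta$.
\begin{enumerate}
\item[(a)] The singular values of $U^\star$ and $V^\star$ lie in $[c,C]$.
\item[(b)] Every entry satisfies $\xi_p\ge c\tau w_p$. Moreover, for all $t\ge0$,
\[
\nu(t):=\frac1n\sum_{p:\ \xi_p\le tw_p}w_p^2\le Ch(t).
\]
\item[(c)] There is a constant $K_0$ such that, for each factor, all $j\ne l$ and all $t\in[K_0\tau,1]$, at least $cnt^\alpha$ rows $\xi$ satisfy
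\[
\xi_j\le t,\qquad b\le\xi_l\le2b,\qquad \xi_i\le b/(4r)\quad(i\ne j,l).
\]
\end{enumerate}
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:random}]
Part (a) is the law of large numbers, because $\E\xi\xi^\T=\sigma^2I+m^2\mathbf 1\mathbf 1^\T$. It also gives $\nu(t)\le C$ for every $t$.

For (b), consider coordinate $j$ of a row $\xi$. Let $w=1+\|\xi\|$, and let $w'$ be the same quantity with coordinate $j$ deleted. If $t\le1/2$ and $\xi_j\le tw$, then $w\le w'+\xi_j$ gives $\xi_j\le2tw'$ and $w\le2w'$. Since $w'$ is independent of $\xi_j$,
\begin{equation}\label{eq:small}
\E\big[w^\ell\,\mathbf 1\{\xi_j\le tw\}\big]\le2^\ell C_\mu(2t)^\alpha\,\E (w')^{\ell+\alpha}\qquad(\ell\ge0).
\end{equation}
The case $\ell=0$ and a union bound prove the first claim. By the cases $\ell=2,4$, the contribution of one column to $\nu(t)$ has mean at most $Ct^\alpha$ and variance at most $Ct^\alpha/n$. At $t=2^i\tau\le1/2$, it therefore exceeds $(C+L)t^\alpha$ with probability at most $CL^{-2}2^{-i\alpha}$. Sum over $i\ge0$ and over the columns, and take $L$ large. Monotonicity of $\nu$ then covers all $t\le1/4$, and $\nu\le C$ covers the remaining $t$.

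For (c), the count at $t=2^iK_0\tau\le1$ is binomial with mean at least $cnt^\alpha=cK_0^\alpha2^{i\alpha}$. By Chebyshev's inequality it falls below half its mean with probability at most $CK_0^{-\alpha}2^{-i\alpha}$. Take $K_0$ large, sum over $i$, and use monotonicity in $t$.
\end{proof}

From now on we work on the event of Lemma~\ref{lem:random}. The next lemma measures the cost of a wrong rotation at every scale.

\begin{lem}\label{lem:orbit}
Every $P\in\cM$ with $\|P-W^\star\|\le\rho$ satisfies $\|P_-\|\asymp g(d(P))$. Every $Z\in\cS$ with $\|Z-W^\star\|\le\rho$ satisfies
\begin{equation}\label{eq:Z}
\sqrt n\,Z_p\ge\xi_p/2-C\tau w_p\qquad\text{for all }p,
\end{equation}
and for problems \eqref{eq:S} and \eqref{eq:R} also $\|Z-W^\star\|\le C\tau$.
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:orbit}]
By Lemma~\ref{lem:random}(a), $P=W^\star\cdot A$ with $\|A-I\|\le C\rho$. By the inverse function theorem, $A=e^\Omega D$, where $\Omega\in\fg$ has zero diagonal, $D$ is diagonal, and $\|\Omega\|+\|D-I\|\le C\rho$. When $\cG=O(r)$ we have $D=I$. Put $\theta=\max_{i,j}|\Omega_{ij}|$. Since $W^\star\cdot D\in\cS$, we have $d(P)\le C\theta$. Entry $j$ of a row of $\sqrt n\,P$ equals
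\begin{equation}\label{eq:entries}
D_{jj}\Big(\xi_j+\sum_i\xi_i\Omega_{ij}+O(\theta^2w_p)\Big)\quad\text{or}\quad
D_{jj}^{-1}\Big(\xi_j-\sum_i\xi_i\Omega_{ji}+O(\theta^2w_p)\Big),
\end{equation}
in the first or second factor respectively. We prove the lower bound in two cases.

\emph{Case I: $\theta\ge4K_0\tau/b$.} If $\Omega_{lj}=-\theta$ for some $l\ne j$, consider the first factor. This always happens when $\Omega$ is skew. Otherwise $\Omega_{jl}=\theta$ for some $j\ne l$, and we consider the second factor. Apply Lemma~\ref{lem:random}(c) with $t=b\theta/4$. In at least $cn\theta^\alpha$ rows, the bracket in \eqref{eq:entries} is at most
\[
b\theta/4-b\theta+b\theta/4+C\theta^2\le-b\theta/4 .
\]
Hence $\|P_-\|^2\ge c\theta^{2+\alpha}\ge cg(\theta)^2\ge cg(d(P))^2$. In particular, points of $\cS$ do not fall under Case I. Together with \eqref{eq:entries}, this proves both claims about $Z$.

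\emph{Case II: $\theta<4K_0\tau/b$.} Let $v=\max_p\sqrt n\,(P_-)_p/w_p$. Put $P^t=W^\star\cdot(e^{t\Omega}D)$ and $\psi_p(t)=\sqrt n\,P^t_p/w_p$. Then $\psi_p(1)\ge-v$, and $\psi_p(0)\ge c_1\tau$ by Lemma~\ref{lem:random}(b). On $[0,1]$ we have $|\psi_p''|\le C\theta^2\le c_1\tau$ for large $n$. Comparison with the linear interpolant gives
\[
\psi_p(1-t)\ge tc_1\tau/2-(1-t)v .
\]
Thus $P^{1-t}\in\cS$ for $t=\min\{1,2v/(c_1\tau)\}$, and $d(P)\le Ct\theta\le Cv$. Since also $d(P)\le C\tau$,
\[
g(d(P))\le Cd(P)/\sqrt n\le Cv/\sqrt n\le C\|P_-\| .
\]

For the upper bound, let $Z$ be a point of $\cS$ nearest to $P$, and put $d=d(P)$. After halving $\rho$, \eqref{eq:Z} applies to $Z$. We have $P=Z\cdot A'$ with $\|A'-I\|\le Cd$, so $\sqrt n\,|P_p-Z_p|\le Cdw_p$. A negative entry of $P$ therefore has size at most $Cdw_p/\sqrt n$, and by \eqref{eq:Z} it satisfies $\xi_p\le C(d+\tau)w_p$. Hence $\|P_-\|^2\le Cd^2\nu(C(d+\tau))\le Cg(d)^2$.
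\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:geometry}]
Write $f=f(W)$. We may assume $f>0$. Let $P$ be a point of $\cM$ nearest to $W$, and put $E=W-P$. Then $\|E\|\le d(W)\le\rho$, and $E$ is orthogonal to $P*\Omega$ for all $\Omega\in\fg$. Write the objective as $\frac12\|\Phi\|^2$, where $\Phi$ is the residual, including $\sqrt\lambda(U-V)$ for \eqref{eq:R}. Then $\Phi(W)=\Phi'(P)E+\Phi_2(E)$, with $\Phi_2$ quadratic and $\|\Phi_2(E)\|\le\|E\|^2$.

We first recall the standard fact that $\|\Phi'(P)E\|\asymp\|E\|$. For \eqref{eq:N}, write $P=(U,V)$ and $E=(A,B)$. Orthogonality says that $U^\T A=B^\T V$, and so
\[
\|AV^\T+UB^\T\|^2=\|AV^\T\|^2+\|UB^\T\|^2+2\|U^\T A\|^2\ge c\|E\|^2 .
\]
For \eqref{eq:S} the same computation applies with $U=V$ and $A=B$. For \eqref{eq:R} it applies to the symmetric part of $AU^\T+UB^\T$ and controls $A+B$, while the penalty controls $A-B$. Since $\Phi'(W)E=\Phi(W)+\Phi_2(E)$, for small $\rho$ we obtain
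\begin{equation}\label{eq:MB}
\|E\|\asymp\sqrt f,\qquad\|\nabla f(W)\|\le C\sqrt f,\qquad\ip{\nabla f(W)}{E}\ge f .
\end{equation}
As $\phi^{2+\alpha}\le f\le C\rho^2$, both $\phi$ and $h(\phi)$ are as small as we wish. In particular $\sqrt f\le\phi$.

(a) The first inequality follows from \eqref{eq:MB}. Since $W\ge0$, we have $\|P_-\|\le\|E\|\le Cg(\phi)$. Lemma~\ref{lem:orbit} gives $d(P)\le C\phi$, and so $d(W)\le d(P)+\|E\|\le C\phi$.

(b) Let $S$ attain the minimum in $s(W)$. It is the projection of $\nabla f(W)$ onto a convex cone, so $\|S\|\le C\sqrt f$. Let $Z\in\cS$ be nearest to $P$, and write $P=Z\cdot e^\Omega$ with $\Omega\in\fg$ and $\|\Omega\|\le C\phi$. We use the test direction
\[
T=E+W*\Omega=(W-Z)+R+E*\Omega,\qquad R=Z-P+P*\Omega .
\]
Here $\|T\|\le C\phi$. Expanding $Z=P\cdot e^{-\Omega}$ gives $\sqrt n\,|R_p|\le C\phi^2w_p$. By \eqref{eq:inv} and \eqref{eq:MB}, $\ip{\nabla f(W)}{T}\ge f$.

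The matrix $S$ is supported on $\cI=\{p:W_p=0\}$. For $p\in\cI$, \eqref{eq:Z} gives
\[
0=\sqrt n\,W_p\ge\xi_p/2-C(\tau+\phi)w_p-\sqrt n\,|E_p| .
\]
So either $\sqrt n\,|E_p|\ge\phi w_p$ or $\xi_p\le C(\tau+\phi)w_p$. Consequently
\[
\frac1n\sum_{p\in\cI}w_p^2\le\frac{\|E\|^2}{\phi^2}+\nu\big(C(\tau+\phi)\big)\le Ch(\phi).
\]
The restriction of $R$ to $\cI$ thus has norm at most $C\phi^2\sqrt{h(\phi)}=C\phi\sqrt f$. The same bound holds for $\|E*\Omega\|$, and $\ip{S}{W-Z}=-\ip SZ\le0$. Hence $\ip ST\le C\phi f\le f/2$. It follows that $s(W)\|T\|\ge f/2$, and so $s(W)^2\ge cf^2/\phi^2=c\,h(\phi)f$.

(c) Now use the direction $W-P_+=E-P_-$, whose norm is at most $2\|E\|$. Since $\ip{S}{W-P_+}\le0$,
\[
C\sqrt f\,s(W)\ge\ip{\nabla f(W)}{E-P_-}\ge f-C\sqrt f\,\|P_-\| .
\]
We have $d(P)\le2d(W)$. If $\phi>Kd(W)$, Lemma~\ref{lem:orbit} therefore gives $\|P_-\|\le Cg(\phi/K)\le C\sqrt f/K$. A large $K$ proves the claim.
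\end{proof}

Part (b) is a KL inequality whose constants and radius do not depend on $n$. For $\alpha=1$ it reads $s^2\ge c(f^{4/3}+f/n)$. The exponent $1/2$ takes over from the exponent $2/3$ only when $f\le n^{-3}$. Part (c) says that any error in excess of the cost of the wrong rotation is removed quickly.

For the symmetric problems, these neighborhoods contain all points with small error.

\begin{prop}\label{prop:global}
Consider \eqref{eq:S} or \eqref{eq:R}, and fix $\rho'>0$. There is $c>0$ such that, with probability tending to one as $n\to\infty$, every $W\ge0$ with $f(W)\le c$ lies within distance $\rho'$ of a column permutation of $W^\star$.
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:global}]
For \eqref{eq:R} we have $\|U-V\|\le C\sqrt f$ and $\|X-UU^\T\|\le C(1+\|U\|)\sqrt f$, which forces $\|U\|\le C$. So it suffices to treat \eqref{eq:S}. By \cite[Lemma 5.4]{tu},
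\[
\min_{Q\in O(r)}\|U-U^\star Q\|^2\le\frac{\|UU^\T-X\|^2}{2(\sqrt2-1)\sigma_r(U^\star)^2},
\]
where $\sigma_r$ is the smallest singular value. The minimizer therefore satisfies $\|(U^\star Q)_-\|^2\le Cf$. By the uniform law of large numbers on $O(r)$, this function of $Q$ converges uniformly in probability to the continuous function $\E\|(Q^\T\xi)_-\|^2$. The support of $\xi$ contains a positive multiple of each coordinate vector. Hence the limit vanishes only if $Q\ge0$, that is, only at permutation matrices. Compactness completes the proof.
\end{proof}

\section{Slow and Fast Algorithms for NMF}\label{sec:alg}

We first use Theorem~\ref{thm:geometry} to find the rate of the standard algorithms. We then design an algorithm to which that rate does not apply. All proofs are in Section~\ref{sec:proofs}.

\subsection{The rate of descent methods}

\begin{defi}\label{def:descent}
Let $a\in(0,1]$. A sequence $W_k\ge0$, with values $f_k=f(W_k)$, is an \emph{$a$-descent sequence} if
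\begin{equation}\label{eq:descent}
a\|W_{k+1}-W_k\|^2\le f_k-f_{k+1}\qquad\text{and}\qquad a\,s(W_{k+1})^2\le f_k-f_{k+1}
\end{equation}
for every $k$ such that $\|W_k-W^\star\|\le a$.
\end{defi}

These inequalities follow from the sufficient decrease and relative error conditions of \cite{attouch2}. By a \emph{block method} we mean a method for \eqref{eq:N} or \eqref{eq:R} whose blocks are the two factors or their columns. In each iteration it performs a bounded number of exact block minimizations and visits every block. ANLS, HALS, SymANLS and SymHALS are block methods. So are the accelerated versions in \cite{gillis,li} with a bounded number of inner sweeps.

\begin{lem}\label{lem:descent}
Every block method generates $a$-descent sequences, with $a$ independent of $n$. The same holds for PGD on any of the three problems with step sizes in $[c,1/L_f]$, where $L_f\le C$ is a Lipschitz constant of $\nabla f$ on the unit ball around $W^\star$.
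\end{lem}

The rate is described by the following profile, defined for $d>0$ and $t\ge0$:
\[
\vartheta_d(t)=\big((d^{-\alpha}+n)e^{t/n}-n\big)^{-1/\alpha},\qquad F_d(t)=g(\vartheta_d(t))^2 .
\]
For $\tau\le d\le1$ it satisfies
\begin{equation}\label{eq:profile}
F_d(t)\asymp
\begin{cases}
(d^{-\alpha}+t)^{-1-2/\alpha},&t\le n,\\
n^{-1-2/\alpha}\,e^{-2t/(\alpha n)},&t\ge n .
\end{cases}
\end{equation}

\begin{thm}[Rate of descent methods]\label{thm:rate}
Fix $\mu,r,\lambda,a$ and $\delta$. There are constants $c,C,n_0$ such that for $n\ge n_0$, with probability at least $1-\delta$, the following holds for all three problems and every $a$-descent sequence with $\|W_0-W^\star\|\le c$.
\begin{enumerate}
\item[(a)] The sequence converges to a global minimizer, and $f_k\le F_1(ck)$ for all $k$.
\item[(b)] There is $k_0\in\{0,1,\dots,\infty\}$ such that $f_k\le Ce^{-ck}f_0$ for $k\le k_0$. If $k_0<\infty$, then $d_*=d(W_{k_0})$ is positive and
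\[
c\,F_{d_*}(Ck)\le f_{k_0+k}\le C\,F_{d_*}(ck)\qquad\text{for all }k\ge0 .
\]
For \eqref{eq:R}, the fitting error $E^k=\|X-U_kU_k^\T\|^2/\|X\|^2$ used in \cite{zhu} satisfies $E^k\asymp f_k$ for $k\ge k_0$.
\item[(c)] Let $d_0=d(W_0)$. If $0<f_0\le cd_0^2$, then $k_0\le C\log(1/d_0)$ and $d_0/2\le d_*\le2d_0$.
\end{enumerate}
\end{thm}

The hypothesis in (c) excludes only a thin tube. For $\alpha=1$ and $\varepsilon\ge n^{-3}$, the points with error of order $\varepsilon$ extend to distance of order $\varepsilon^{1/3}$ from $\cS$; see \eqref{eq:clip} below. The hypothesis fails only within distance $O(\varepsilon^{1/2})$. By Proposition~\ref{prop:global}, parts (a) and (b) also apply to the tail of any run of PGD, SymANLS or SymHALS on $X$ whose error ever falls below a fixed constant, whatever its initialization.

\begin{cor}[Iteration complexity]\label{cor:complexity}
Let $\alpha=1$, and work on the event of Theorem~\ref{thm:rate}. Let $B\in\R^{n\times r}$ satisfy $BB^\T=X$, let $Q_0$ be uniform on $O(r)$, and start from $U_0=V_0=(BQ_0)_+$. With probability over $Q_0$ bounded below independently of $n$, the number of iterations that each of PGD, SymANLS and SymHALS takes to reach $f_k\le\varepsilon$ is
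\[
\Theta(\varepsilon^{-1/3})\quad\text{if } n^{-3}\le\varepsilon\le c,\qquad\qquad
\Theta\Big(n\log\frac{2}{n^3\varepsilon}\Big)\quad\text{if }\varepsilon\le n^{-3}.
\]
\end{cor}

The constants above depend on $\lambda$, which is tuned in practice. The next bound holds uniformly in $\lambda$.

\begin{prop}\label{prop:lambda}
On the event of Lemma~\ref{lem:random}, the following holds with a constant $c>0$ that depends only on $\mu,r,\delta$. Let $Q\in O(r)$ satisfy $\|Q-I\|\le c$, put $U_0=V_0=(U^\star Q)_+$, and let $d_0$ be the distance from $U_0$ to the minimizers of \eqref{eq:S}. Then, for every $\lambda\ge0$, SymANLS and SymHALS satisfy
\[
E^k\ge cE^0\qquad\text{for all } k\le c/h(d_0).
\]
\end{prop}

For $\alpha=1$, reducing the error from such a start by a suitable constant factor thus takes $\Omega(\min\{(E^0)^{-1/3},n\})$ iterations, for every choice of penalty.

\paragraph{Remark.} Theorem~\ref{thm:rate} concerns exact data of fixed rank, and it is local. We do not prove that an entrywise random initialization reaches the neighborhood of a solution, or that it avoids the exceptional tube. The constant factors between methods may depend on $r$ and may matter in practice. The theorem is consistent with the linear convergence reported in \cite{zhu}, since for $n=50$ the power-law phase is short.

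\subsection{Exact factorization by rotations (RotNMF)}\label{sec:rot}

The squared loss averages over all entries, although only a few of them carry information about the rotation. The largest violation of nonnegativity behaves better: it is linear in the angle. We therefore move along $\cM$ and let the worst entry determine each step. In this subsection $r$ may grow with $n$. We also drop the factor $\sqrt n$, so the entries of $U^\star$ and $V^\star$ have law $\mu$.

Let $M_\ell$ be the $\ell$-th moment of a standard Gaussian. Let $q\ge3$ be the least integer with $\chi:=\E((\xi_1-m)/\sigma)^q-M_q\ne0$. It exists because a Gaussian is determined by its moments. We have $q=3$ for the half-normal law and $q=4$ for the uniform law.

Let $\fg_0$ be the set of matrices in $\fg$ with zero diagonal. Suppose entry $p$ of $W$ is coordinate $j$ of the row $x\in\R^r$, and let $\hat x=x-x_je_j$. Define $\hat w_p=1+\|x\|$ and
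\[
\Gamma_p(W)=
\begin{cases}
(xe_j^\T-e_jx^\T)/2&\text{for \eqref{eq:S}},\\
\hat xe_j^\T&\text{for \eqref{eq:N}, if $x$ is a row of $U$},\\
-e_j\hat x^\T&\text{for \eqref{eq:N}, if $x$ is a row of $V$}.
\end{cases}
\]
Then $\Gamma_p(W)\in\fg_0$, $\|\Gamma_p(W)\|\le\|x\|$, and $\ip{\Gamma_p(W)}{\Omega}=(W*\Omega)_p$ for all $\Omega\in\fg_0$.

\begin{algorithm}[htb]
\caption{RotNMF}\label{alg:rot}
{\bf Input:} $X$ or $Y$, the rank $r$, and a margin $\epsilon>0$.
\begin{algorithmic}[1]
\STATE For $X$: put $U=X_{:,1:r}L^{-\T}$, where $LL^\T=X_{1:r,1:r}$.\\
For $Y$: put $U=Y_{:,1:r}$ and $V^\T=Y_{1:r,1:r}^{-1}Y_{1:r,:}$; then set $W\leftarrow W\cdot(\sigma L^{-\T})$, where $LL^\T$ is the empirical covariance of the rows of $U$.
\STATE Let $z_1,\dots,z_n$ be the centered rows of $U/\sigma$. Draw a uniform unit vector $\omega\in\R^r$, and form
$H=\frac1n\sum_i\ip{z_i}{\omega}^{q-2}z_iz_i^\T-(M_q-M_{q-2})\omega\omega^\T$.
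\STATE Let $Q$ be an orthogonal matrix of eigenvectors of $H$, with signs such that $\mathbf 1^\T UQ\ge0$. Set $W\leftarrow W\cdot Q$.
\WHILE{$W$ has a negative entry}
\STATE Choose $p$ minimizing $W_p/\hat w_p$. Put $\eta=\epsilon-W_p/\hat w_p$ and $\Gamma=\Gamma_p(W)/\hat w_p$.
\STATE $W\leftarrow W\cdot\big((I-\eta\Gamma/2)^{-1}(I+\eta\Gamma/2)\big)$.
\ENDWHILE
\end{algorithmic}
{\bf Output:} $W$.
\end{algorithm}

The matrix in line 6 is orthogonal when $\Gamma$ is skew, so every iterate is an exact factorization. We count arithmetic operations and square roots over the reals.

\begin{thm}[Global guarantee for Algorithm~\ref{alg:rot}]\label{thm:fast}
There are constants $C_1,C$, depending only on $\mu$, with the following property. Let $r\ge2$, $\delta\in(0,1)$, $n\ge(r/\delta)^C$ and $\epsilon=n^{-1/\alpha}(\delta/r)^{C_1}$. With probability at least $1-\delta$, Algorithm~\ref{alg:rot} stops after at most $(r/\delta)^C\log n$ iterations and $n(r/\delta)^C\log n$ operations. On input $X$ it returns $U\ge0$ with $UU^\T=X$. On input $Y$ it returns $U,V\ge0$ with $UV^\T=Y$.
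\end{thm}

\paragraph{Remark.} For fixed $r$ and $\alpha=1$, Algorithm~\ref{alg:rot} reaches error zero in $O(\log n)$ iterations. In the setting of Corollary~\ref{cor:complexity}, the descent methods need $\Omega(n)$ iterations to reach relative error $n^{-3}$.

\section{Proofs for Section~\ref{sec:alg}}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:descent}}

In a ball of constant radius around $W^\star$, the singular values of both factors are at least $c$. There the objective of \eqref{eq:N} or \eqref{eq:R} is strongly convex in each block, with a modulus independent of $n$ and $\lambda$. An exact block minimization with displacement $\Delta$ thus decreases $f$ by at least $c\|\Delta\|^2$. If $\|W_k-W^\star\|\le a$, then $f_k\le Ca^2$. For small $a$, induction over the block updates shows that every intermediate point $W'$ of the iteration stays in the ball, and that
\[
\|W_{k+1}-W'\|^2\le C(f_k-f_{k+1}).
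\]
The choice $W'=W_k$ gives the first inequality in \eqref{eq:descent}. For the second, fix a block and let $W'$ be the point just after its last update. The corresponding block of $\nabla f(W')$ is nonnegative and vanishes wherever $W_{k+1}$ is positive. These blocks form an admissible $S$ in the definition of $s(W_{k+1})$, and Lipschitz continuity of $\nabla f$ gives the bound.

For PGD with step size $\eta$, put $\Delta=W_{k+1}-W_k$. Then $f_k-f_{k+1}\ge\|\Delta\|^2/(2\eta)$. The matrix $S=\nabla f(W_k)+\Delta/\eta$ is admissible for $s(W_{k+1})$, so $s(W_{k+1})\le2\|\Delta\|/\eta$.\qed

\subsection{Proof of Theorem~\ref{thm:rate}}

We may assume $\rho\le a$ in Theorem~\ref{thm:geometry}. Put $d_k=d(W_k)$, and define $\phi_k$ by $g(\phi_k)^2=f_k$. Write $h_k=h(\phi_k)$ and $y_k=\phi_k^{-\alpha}$, so that $h_k=1/y_k+1/n$. By taking the initial radius small and $n_0$ large, we make $\phi_0$ and $h_0$ as small as needed. If some $f_k$ vanishes, the sequence is constant from then on and the upper bounds below hold trivially.

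\emph{Step 1: the sequence stays near $W^\star$.} Suppose $W_k$ and $W_{k+1}$ lie within $\rho$ of $W^\star$. By \eqref{eq:descent} and Theorem~\ref{thm:geometry}(b),
\begin{equation}\label{eq:rec}
f_k-f_{k+1}\ge c\,h_{k+1}f_{k+1}=c\,(\phi_{k+1}h_{k+1})^2 .
\end{equation}
We claim that
\begin{equation}\label{eq:length}
\|W_{k+1}-W_k\|\le C\sqrt{f_k-f_{k+1}}\le C(\phi_k-\phi_{k+1}).
\end{equation}
If $\phi_{k+1}\le\phi_k/2$, this follows from $\sqrt{f_k}\le\phi_k$. Otherwise \eqref{eq:rec} gives $\sqrt{f_k-f_{k+1}}\ge c\phi_kh_k$, while the mean value theorem gives $f_k-f_{k+1}\le(2+\alpha)\phi_kh_k(\phi_k-\phi_{k+1})$. Dividing proves the claim.

If $W_0,\dots,W_k$ lie within $\rho/2$ of $W^\star$, then $\|W_{k+1}-W_k\|\le C\sqrt{f_0}\le\rho/2$. So \eqref{eq:length} applies, and $\|W_{k+1}-W^\star\|\le\|W_0-W^\star\|+C\phi_0\le\rho/2$. By induction the sequence stays in this ball. It has finite length and hence converges.

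\emph{Step 2: the upper bound.} By \eqref{eq:rec}, $(\phi_k/\phi_{k+1})^{2+\alpha}\ge f_k/f_{k+1}\ge1+ch_{k+1}$. Therefore
\[
y_{k+1}-y_k\ge c\,y_k(1/y_{k+1}+1/n).
\]
If $y_{k+1}\le2y_k$, this gives $y_{k+1}-y_k\ge c(1+y_k/n)$. If $y_{k+1}>2y_k$, the same bound holds because $y_k\ge1$. So $y_k+n$ grows by a factor of at least $e^{c/n}$ in every iteration, and
\begin{equation}\label{eq:upper}
f_{l+k}\le F_{\phi_l}(ck)\qquad(k,l\ge0).
\end{equation}
Since $\phi_0\le1$, this proves (a).

\emph{Step 3: the transient.} Call an index $k$ \emph{slow} if $0<\phi_k\le Kd_k$. By Theorem~\ref{thm:geometry}(c) and \eqref{eq:descent}, there is a constant $\kappa\in(0,1)$ such that
\begin{equation}\label{eq:fast}
f_k\le\kappa f_{k-1}\qquad\text{whenever $k\ge1$ is not slow.}
\end{equation}
Let $k_0$ be the first slow index, or $\infty$ if there is none. Then $f_k\le\kappa^{k-1}f_0$ for $k\le k_0$. If $k_0$ is finite, then $\phi_{k_0}\asymp d_*$ by Theorem~\ref{thm:geometry}(a). Changing $d$ by a constant factor changes $F_d(t)$ by at most a constant factor. So \eqref{eq:upper} gives the upper bound in (b).

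\emph{Step 4: the lower bound.} By \eqref{eq:descent} and the Cauchy--Schwarz inequality, for $l\ge k$,
\begin{equation}\label{eq:speed}
\|W_l-W_k\|\le\sqrt{(l-k)f_k/a}=\phi_k\sqrt{(l-k)h_k/a}.
\end{equation}
Let $k$ be slow, and put $N=\lfloor a/(4K^2h_k)\rfloor$. For $k\le l\le k+N$, the right side of \eqref{eq:speed} is at most $\phi_k/(2K)$. Since $d_k\ge\phi_k/K$, Theorem~\ref{thm:geometry}(a) gives a constant $\gamma\in(0,1)$ with
\begin{equation}\label{eq:window}
d_l\ge\frac{\phi_k}{2K},\qquad\phi_l\ge\gamma\phi_k,\qquad f_l\ge\gamma^{2+\alpha}f_k\qquad(k\le l\le k+N).
\end{equation}
Fix an integer $J$ with $\kappa^J<\gamma^{2+\alpha}$. The constants $K,\kappa,\gamma,J$ do not depend on the initial radius, and $h_k\le h_0$. We may therefore assume $N\ge2J$. If none of the last $J$ indices of the window were slow, \eqref{eq:fast} would give $f_{k+N}\le\kappa^Jf_k$, contradicting \eqref{eq:window}. Hence there is a slow index $k'$ with $N/2\le k'-k\le N$. Using $y_{k'}\le\gamma^{-\alpha}y_k$ and $k'-k\ge c/h_k$, we find
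\[
\frac{y_{k'}+n}{y_k+n}\le1+\frac{\gamma^{-\alpha}y_k}{y_k+n}=1+\frac{\gamma^{-\alpha}}{nh_k}\le e^{C(k'-k)/n}.
\]
Starting from $k_0$ and repeating, we get an infinite chain of slow indices $k$, each with $\phi_k\ge\vartheta_{\phi_{k_0}}(C(k-k_0))$. Every $l\ge k_0$ lies in the window of some member $k\le l$ of this chain. By \eqref{eq:window}, $\phi_l\ge\gamma\vartheta_{\phi_{k_0}}(C(l-k_0))$. This is the lower bound in (b).

Now consider \eqref{eq:R} and $l\ge k_0$. We have $\|X\|\asymp1$ and $\|U_l-V_l\|\le C\sqrt{f_l}=C\phi_l\sqrt{h_l}$, so $E^l\le Cf_l$. By \eqref{eq:window}, $d_l\ge\phi_l/(2K)$. As $h_l$ is small, $U_l$ is at distance at least $c\phi_l$ from the minimizers of \eqref{eq:S}. Theorem~\ref{thm:geometry}(a) for \eqref{eq:S} then gives $E^l\ge cf_l$. This completes (b).

\emph{Step 5: entering the slow phase.} Assume $0<f_0\le cd_0^2$. For finite $k\le k_0$, Step 3 gives
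\[
\|W_k-W_0\|\le C\sum_{j<k}\sqrt{f_j}\le C\sqrt{f_0}\le d_0/2 .
\]
Hence $d_0/2\le d_k\le2d_0$, and Theorem~\ref{thm:geometry}(a) gives $cd_0^{2+\alpha}\le f_k\le\kappa^{k-1}d_0^2$. This forces $k_0\le C\log(1/d_0)$ and proves (c).\qed

\subsection{Proofs of Corollary~\ref{cor:complexity} and Proposition~\ref{prop:lambda}}

Let $P=U^\star Q$ with $\|Q-I\|$ small, and let $U_0=P_+$. We measure distances in problem \eqref{eq:S}. By Lemma~\ref{lem:orbit}, $\|U_0-P\|=\|P_-\|\le Cg(d(P))\le d(P)/2$. Together with Theorem~\ref{thm:geometry}(a), this yields
\begin{equation}\label{eq:clip}
d_0\asymp d(P),\qquad f_0=\tfrac12\|X-U_0U_0^\T\|^2\asymp d_0^2\,h(d_0),
\end{equation}
with constants independent of $\lambda$.

In Corollary~\ref{cor:complexity}, $BQ_0=U^\star Q$ with $Q$ uniform on $O(r)$. Fix a small constant $\rho_1$. The event $\rho_1/2\le\|Q-I\|\le\rho_1$ has a positive probability that does not depend on $n$. On it, the last claim of Lemma~\ref{lem:orbit} gives $d_0\asymp\rho_1$ for large $n$. By \eqref{eq:clip}, the hypothesis of Theorem~\ref{thm:rate}(c) holds for both \eqref{eq:S} and \eqref{eq:R}. Thus $k_0=O(1)$ and $d_*\asymp1$. The corollary follows from Theorem~\ref{thm:rate}(b) and \eqref{eq:profile}.

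For Proposition~\ref{prop:lambda}, recall from the proof of Lemma~\ref{lem:descent} that each block update near $W^\star$ decreases $f$ by at least $c\|\Delta\|^2$, for every $\lambda\ge0$. As long as the updates start near $W^\star$, the argument for \eqref{eq:speed} shows that every point visited in the first $k$ iterations is within
\[
C\sqrt{kf_0}\le Cd_0\sqrt{kh(d_0)}
\]
of $W_0$. For $k\le c/h(d_0)$ this is at most $d_0/2$, so by induction the updates do start near $W^\star$. Hence $U_k$ remains at distance at least $d_0/2$ from the minimizers of \eqref{eq:S}. Theorem~\ref{thm:geometry}(a) and \eqref{eq:clip} give $E^k\ge cE^0$.\qed

\subsection{Proof of Theorem~\ref{thm:fast}}\label{sec:prf-fast}

Here $\xi_p=W^\star_p$, the constants $c,C$ depend only on $\mu$, and $O(\cdot)$ hides absolute constants. Put $\Lambda=r/\delta>2$, so that constant factors can be absorbed into powers of $\Lambda$. The first lemma says that every small transformation of $W^\star$ decreases one of its smallest entries.

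\begin{lem}\label{lem:sharp}
There are constants $C_1,C_2,C$ with the following property. Let $\epsilon=\tau\Lambda^{-C_1}$, $\beta_0=\Lambda^{-C_2}$ and $n\ge\Lambda^C$. With probability at least $1-\delta/2$:
\begin{enumerate}
\item[(a)] $\xi_p\ge4\epsilon w_p$ for all $p$;
\item[(b)] for every $\Omega\in\fg_0$, some entry $p$ satisfies $\xi_p\le\epsilon/\beta_0$ and $(W^\star*\Omega)_p\le-\beta_0w_p\|\Omega\|$.
\end{enumerate}
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:sharp}]
Part (a) follows from \eqref{eq:small} with $\ell=0$ and a union bound, since $\E(w')^\alpha\le\Lambda^C$.

For (b), let $N=\lceil\Lambda^{C_3}\rceil$, with $C_3$ to be chosen. For each factor and each column $j$, select the $N$ rows with the smallest $j$-th coordinate. The selection depends only on column $j$. Hence the selected rows $\hat x_1,\dots,\hat x_N$, with coordinate $j$ set to zero, are i.i.d.\ with mean $m(\mathbf 1-e_j)$ and covariance $\sigma^2(I-e_je_j^\T)$. By Chebyshev's inequality and Markov's inequality for $\|\hat x_i\|^4$, the following hold for all selections with probability at least $1-\delta/4$, provided $C_3$ is large:
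\begin{itemize}
\item the selected $j$-th coordinates are at most $\tau(2N/c_\mu)^{1/\alpha}\le1$;
\item $\|\hat x_i\|\le L:=\Lambda^{C_4}N^{1/4}$ for all $i$;
\item the empirical mean is within $\Lambda^{C_4}N^{-1/2}$ of $m(\mathbf 1-e_j)$;
\item the empirical covariance is at least $\sigma^2/2$ on $e_j^\perp$.
\end{itemize}
Here $C_4$ does not depend on $C_3$. Choose $C_3$ so large that $\Lambda^{C_4}N^{-1/2}\le\sigma^2/(8L)$.

Let $u\perp e_j$. After centering, the numbers $\ip{\hat x_i}{u}$ are bounded by $2L\|u\|$ and have variance at least $\sigma^2\|u\|^2/2$. The variance of a centered list is at most the product of its maximum and the absolute value of its minimum. Its minimum is therefore at most $-\sigma^2\|u\|/(4L)$, and
\[
\min_i\ip{\hat x_i}{u}\le m\ip{\mathbf 1}{u}-\frac{\sigma^2}{8L}\|u\| .
\]
Apply this with $u=\Omega e_j$ in the first factor and, for \eqref{eq:N}, with $u=-\Omega^\T e_j$ in the second. Each $\ip{\hat x_i}{u}$ is then the value of $W^\star*\Omega$ at a selected entry. Now average over all selections. The terms $m\ip{\mathbf 1}{u}$ sum to zero: for \eqref{eq:S} because $\Omega$ is skew, and for \eqref{eq:N} because the two factors cancel. Hence some selected entry has $(W^\star*\Omega)_p\le-\sigma^2\|\Omega\|/(8Lr)$. Since $w_p\le L+2$, part (b) follows for large $C_2$.
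\end{proof}

\begin{lem}\label{lem:init}
For every $C_5$ there is $C$ such that, if $n\ge\Lambda^C$, then with probability at least $1-\delta/2$ lines 1--3 produce $W=W^\star\cdot(\Pi A)$. Here $\Pi$ is a permutation matrix, $A\in\cG$ and $\|A-I\|\le\Lambda^{-C_5}$.
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:init}]
Since $\mu$ has a density, the leading $r\times r$ blocks are invertible almost surely, and line 1 gives a point of $\cM$. Its first factor is $U=U^\star JQ_1$ with $Q_1$ orthogonal. Here $J=I$ for \eqref{eq:S}. For \eqref{eq:N}, $J=\sigma\widehat\Sigma^{-1/2}$, where $\widehat\Sigma$ is the empirical covariance of the rows of $U^\star$.

Let $\zeta=(\xi-m\mathbf 1)/\sigma$ be a standardized row. Every monomial of degree $q$ in $\zeta$, other than a pure power, has its Gaussian expectation. So for each unit vector $u$,
\[
\E\big[\ip\zeta u^{q-2}\zeta\zeta^\T\big]=M_{q-2}I+(M_q-M_{q-2})uu^\T+\chi\diag(u_j^{q-2}).
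\]
By Chebyshev's inequality, with probability at least $1-\delta/4$ all empirical moments of the rows of $U^\star$ of order at most $q$ are within $\Lambda^C/\sqrt n$ of their means. Then $\|J-I\|\le\Lambda^C/\sqrt n$. With $u=Q_1\omega$, we also get
\[
\big\|Q_1HQ_1^\T-M_{q-2}I-\chi\diag(u_j^{q-2})\big\|\le\Lambda^C/\sqrt n .
\]
The vector $u$ is uniform on the sphere, so $\Pr(|u_j\pm u_l|\le t)\le C\sqrt r\,t$ for $j\ne l$. With probability at least $1-\delta/4$, the numbers $|u_j|$ are thus pairwise at least $\Lambda^{-C}$ apart. So are the numbers $\chi u_j^{q-2}$, with a larger $C$. By the standard perturbation bound for eigenvectors of separated eigenvalues, $Q_1Q$ is within $\Lambda^C/\sqrt n$ of a signed permutation matrix. The column means of $UQ=U^\star JQ_1Q$ are then close to $\pm m$, and line 3 makes all the signs positive.
\end{proof}

This proof tolerates an inverse polynomial perturbation of $H$. So $Q$ may be computed by $\Lambda^C$ Jacobi rotations, which keep it exactly orthogonal. Lines 1--3 therefore cost $n\Lambda^C$ operations.

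We now prove Theorem~\ref{thm:fast}. The conclusions of Lemma~\ref{lem:sharp} are invariant under column permutations, so we may assume $\Pi=I$. Put $\beta=\beta_0^2/4$. Write the current iterate as
\[
W=Z\cdot(I+\Omega),\qquad Z=W^\star\cdot D,\qquad\theta=\|\Omega\| .
\]
For \eqref{eq:N}, $D$ is diagonal and $\Omega\in\fg_0$. For \eqref{eq:S}, $D=I$ and $I+\Omega$ is orthogonal. Then $\Omega+\Omega^\T=-\Omega^\T\Omega$, so $\Omega$ is within $\theta^2$ of $\fg_0$. We show by induction that
\begin{equation}\label{eq:hyp}
\theta+\|D-I\|\le c_0\beta
\end{equation}
for a small absolute constant $c_0$. By Lemma~\ref{lem:init}, we may assume that initially the left side is at most $c_0\beta/4$. Under \eqref{eq:hyp}, the ratios $Z_p/\xi_p$ and $\hat w_p/w_p$ lie in $[1/2,2]$.

Suppose $W$ has a negative entry. Let $v=-\min_pW_p/\hat w_p>0$, so that $\eta=v+\epsilon$. Apply Lemma~\ref{lem:sharp}(b) to the projection of $\Omega$ onto $\fg_0$. The resulting entry $p'$ satisfies
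\[
-2vw_{p'}\le W_{p'}\le Z_{p'}-\beta_0\theta w_{p'}+O\big(\theta^2+\theta\|D-I\|\big)w_{p'}\le\frac{2\epsilon}{\beta_0}-\frac{\beta_0\theta}{2}w_{p'} .
\]
Since $w_{p'}\ge1$, we obtain the sharpness inequality
\begin{equation}\label{eq:sharp}
\eta\ge\beta\theta .
\end{equation}
In particular $\theta^2\le c_0\eta$.

Now let $p$ be the entry chosen in line 5. Expanding $Z=W\cdot(I+\Omega)^{-1}$ gives
\[
Z_p/\hat w_p=-v-\ip\Gamma\Omega+O(\theta^2).
\]
The left side is at least $\epsilon$ by Lemma~\ref{lem:sharp}(a). Hence $\ip\Gamma\Omega\le-7\eta/8$. As $\|\Gamma\|\le1$, it follows that
\begin{equation}\label{eq:stop}
\epsilon\le\eta\le2\theta .
\end{equation}
Line 6 replaces $D(I+\Omega)$ by $D(I+\Omega+\eta\Gamma+O(\eta\theta))$. For \eqref{eq:N}, both $\Omega$ and $\Gamma$ have zero diagonal. In both problems the new parameters therefore satisfy
\[
\Omega'=\Omega+\eta\Gamma+O(\eta\theta),\qquad\|D'-D\|=O(\eta\theta).
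\]
Using $\theta^2\le c_0\eta$ and \eqref{eq:sharp}, we get
\[
\theta'^2\le\theta^2-\tfrac74\eta^2+\eta^2+O(\eta\theta^2)\le\theta^2-\tfrac12\eta^2\le(1-\beta^2/2)\,\theta^2 .
\]
Summing over the iterations so far gives $\sum\eta^2\le2\theta_0^2$, where $\theta_0$ is the initial value of $\theta$. By \eqref{eq:sharp}, the total change in $D$ is $O(\theta_0^2/\beta)=O(c_0^2\beta)$. For small $c_0$ this preserves \eqref{eq:hyp} and closes the induction.

By \eqref{eq:stop}, the loop can continue only while $\theta\ge\epsilon/2$. It therefore stops after $O(\beta^{-2}\log(2/\epsilon))\le\Lambda^C\log n$ iterations, each of cost $O(nr^2)$. The output is nonnegative and lies in $\cM$.\qed

\begin{thebibliography}{99}

\bibitem{kim} J.~Kim and H.~Park, ``Toward faster nonnegative matrix factorization: A new algorithm and comparisons,'' in \emph{International Conference on Data Mining}, 2008.

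\bibitem{cichocki} A.~Cichocki and A.-H.~Phan, ``Fast local algorithms for large scale nonnegative matrix and tensor factorizations,'' \emph{IEICE Transactions on Fundamentals}, vol.~92, 2009.

\bibitem{gillis} N.~Gillis and F.~Glineur, ``Accelerated multiplicative updates and hierarchical ALS algorithms for nonnegative matrix factorization,'' \emph{Neural Computation}, vol.~24, 2012.

\bibitem{zhu} Z.~Zhu, X.~Li, K.~Liu, and Q.~Li, ``Dropping symmetry for fast symmetric nonnegative matrix factorization,'' in \emph{Advances in Neural Information Processing Systems}, 2018. arXiv:1811.05642.

\bibitem{kuang} D.~Kuang, S.~Yun, and H.~Park, ``SymNMF: Nonnegative low-rank approximation of a similarity matrix for graph clustering,'' \emph{Journal of Global Optimization}, vol.~62, 2015.

\bibitem{li} X.~Li, Z.~Zhu, Q.~Li, and K.~Liu, ``A provable splitting approach for symmetric nonnegative matrix factorization,'' arXiv:2301.10499, 2023.

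\bibitem{yang} L.~Yang, H.~Wan, M.~Zhang, and L.~Liang, ``Fast and effective computation of generalized symmetric matrix factorization,'' arXiv:2603.19147, 2026.

\bibitem{attouch1} H.~Attouch and J.~Bolte, ``On the convergence of the proximal algorithm for nonsmooth functions involving analytic features,'' \emph{Mathematical Programming}, vol.~116, 2009.

\bibitem{attouch2} H.~Attouch, J.~Bolte, and B.~F.~Svaiter, ``Convergence of descent methods for semi-algebraic and tame problems,'' \emph{Mathematical Programming}, vol.~137, 2013.

\bibitem{josz} C.~Josz and W.~Ouyang, ``Computing Kurdyka--\L ojasiewicz exponents via composition and symmetry,'' arXiv:2602.22553, 2026.

\bibitem{lu} Q.~Lu, T.~Monsoor, E.~Ebrahimzadeh, K.~Sharma, and V.~Roychowdhury, ``An exterior method for nonnegative matrix factorization,'' arXiv:2605.19325, 2026.

\bibitem{bronsard} L.~Bronsard and R.~V.~Kohn, ``On the slowness of phase boundary motion in one space dimension,'' \emph{Communications on Pure and Applied Mathematics}, vol.~43, 1990.

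\bibitem{otto} F.~Otto and M.~G.~Reznikoff, ``Slow motion of gradient flows,'' \emph{Journal of Differential Equations}, vol.~237, 2007.

\bibitem{vavasis} S.~A.~Vavasis, ``On the complexity of nonnegative matrix factorization,'' \emph{SIAM Journal on Optimization}, vol.~20, 2009.

\bibitem{moitra} A.~Moitra, ``A singly-exponential time algorithm for computing nonnegative rank,'' arXiv:1205.0044, 2012.

\bibitem{arora} S.~Arora, R.~Ge, R.~Kannan, and A.~Moitra, ``Computing a nonnegative matrix factorization -- provably,'' in \emph{Symposium on Theory of Computing}, 2012.

\bibitem{chen} S.~Chen, Z.~Song, R.~Tao, and R.~Zhang, ``Symmetric sparse Boolean matrix factorization and applications,'' arXiv:2102.01570, 2021.

\bibitem{llr} Y.~Li, Y.~Liang, and A.~Risteski, ``Recovery guarantee of non-negative matrix factorization via alternating updates,'' arXiv:1611.03819, 2016.

\bibitem{plumbley} M.~D.~Plumbley, ``Algorithms for nonnegative independent component analysis,'' \emph{IEEE Transactions on Neural Networks}, vol.~14, 2003.

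\bibitem{huang} K.~Huang, N.~D.~Sidiropoulos, and A.~Swami, ``Non-negative matrix factorization revisited: Uniqueness and algorithm for symmetric decomposition,'' \emph{IEEE Transactions on Signal Processing}, vol.~62, 2014.

\bibitem{cardoso} J.-F.~Cardoso, ``High-order contrasts for independent component analysis,'' \emph{Neural Computation}, vol.~11, 1999.

\bibitem{motzkin} T.~S.~Motzkin and I.~J.~Schoenberg, ``The relaxation method for linear inequalities,'' \emph{Canadian Journal of Mathematics}, vol.~6, 1954.

\bibitem{davis} D.~Davis, D.~Drusvyatskiy, K.~J.~MacPhee, and C.~Paquette, ``Subgradient methods for sharp weakly convex functions,'' \emph{Journal of Optimization Theory and Applications}, vol.~179, 2018.

\bibitem{tu} S.~Tu, R.~Boczar, M.~Simchowitz, M.~Soltanolkotabi, and B.~Recht, ``Low-rank solutions of linear matrix equations via Procrustes flow,'' in \emph{International Conference on Machine Learning}, 2016. arXiv:1507.03566.

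\end{thebibliography}

\end{document}
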